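# Weisfeiler and Leman go implicit: Which higher-order graph kernels admit a kernel trick?

Claude

*Autonomous unpublished manuscript*

## Abstract

The higher-order graph kernels of Morris, Rattan, and Mutzel are computed by coloring all $n^k$ vertex tuples, although a kernel method only needs inner products. We ask when this enumeration can be avoided. Their local algorithm $\delta$-$k$-LWL is refined by the $\delta$-$k$-LWL$^+$, which in turn is refined by the global $\delta$-$k$-WL. We show that the cost is not monotone along this chain.

On graphs of degree $n^{o(1)}$, and for any fixed number of rounds, the two outer algorithms admit a kernel trick. Equality of feature vectors can be decided, and all distances approximated within a factor $1\pm\varepsilon$, in time $n^{1+o(1)}$. For $k\le3$, the exact kernel takes the same time.

For the middle algorithm, enumeration is essentially optimal. Under the Strong Exponential Time Hypothesis, deciding whether three rounds distinguish two labeled *trees* of degree $n^{o(1)}$ takes time $n^{k-o(1)}$, for every $k\ge2$.

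## 1 Introduction

Graph kernels based on the Weisfeiler-Leman algorithm compare graphs through histograms of colors. Coloring $k$-tuples instead of vertices reveals more structure, at a much higher price. To lower this price on sparse graphs, Morris, Rattan, and Mutzel [12] introduced the $\delta$-$k$-LWL, in which a tuple only consults the tuples obtained by moving one entry along an edge. They also introduced the $\delta$-$k$-LWL$^+$, which attaches a counter $\#$ to every message. On connected graphs, it eventually reaches the power of the global $\delta$-$k$-WL, and one of its rounds costs asymptotically no more than a round of the $\delta$-$k$-LWL.

All three algorithms still visit $n^k$ tuples, which [12] singles out as the main barrier to scaling. However, this bounds one way of computing the kernels, and need not bound the kernels themselves. The polynomial kernel also has a huge feature space and is evaluated in linear time. This raises a question: *for which of the three kernels is the $n^k$ barrier real?*

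**Present work** We answer this question for graphs of small degree; see Table 1. For the $\delta$-$k$-LWL and the $\delta$-$k$-WL, we represent the entire feature vector by a formula of almost linear size. This yields an exact equivalence test, a low-dimensional embedding with relative error, and fast exact kernel computations. For the $\delta$-$k$-LWL$^+$, we show that the counter lets distant parts of a tree jointly evaluate a Boolean formula. The resulting lower bound matches the running time of the algorithm in [12].

| Task | $\delta$-$k$-LWL | $\delta$-$k$-LWL$^+$ | $\delta$-$k$-WL |
|---|---|---|---|
| Equality of feature vectors | $n^{1+o(1)}$ | $n^{k\pm o(1)}$ | $n^{1+o(1)}$ |
| Distance within $1\pm\varepsilon$ | $n^{1+o(1)}$ | $n^{k\pm o(1)}$ | $n^{1+o(1)}$ |
| Exact kernel, $k\in\{2,3\}$ | $n^{1+o(1)}$ | $n^{k\pm o(1)}$ | $n^{1+o(1)}$ |
| Exact kernel, large $k$ | $O(n^{0.18k})$ | $n^{k\pm o(1)}$ | $O(n^{0.18k})$ |

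*Table 1: Running times for three rounds on labeled graphs of degree $n^{o(1)}$. The colorings get finer from left to right. The outer columns hold for any fixed number of rounds. The lower bounds assume SETH.*

**Related work** Kriege et al. [8] compare explicit and implicit computation for several classical graph kernels. Morris et al. [10] approximate a set-based local kernel on bounded-degree graphs by sampling. Their error is additive after normalization, so it gives neither an equivalence test nor relative error for distances. SpeqNets [11] save time by discarding tuples, which changes the kernel.

Curticapean et al. [3] prove that deciding equivalence under the *stable* folklore $k$-WL is impossible in time $O(n^{k-1-\varepsilon})$ on multitape Turing machines. Their bound is unconditional and rests on long refinement sequences. Closest to our lower bound is [14], which gives a conditional $n^{\Omega(k)}$ bound for the first rounds of the $k$-WL on general graphs. Our bound concerns the counter of [12], has the exact exponent $k$, and holds on trees.

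We build on several known ideas. Reducing counts of tuples to counts of connected tuples is standard for counting logics [5, 9] and for graph polynomials [15]. Here, we need a version that preserves the colors of a given round exactly. Random-sign sketches go back to [1] and were applied to polynomial kernels in [7]. The lower bound uses the splitting of variables from [16] and a parity trick in the style of [2]. Grohe and Schweikardt [5] showed that comparing counts at distant vertices makes model checking hard on trees. In our setting, there is no formula to choose, and two complete histograms have to be made equal.

## 2 Preliminaries

Graphs are finite and undirected, and may carry vertex and edge labels. We write $[k]=\{1,\dots,k\}$, $N(v)$ for the neighborhood of $v$, and $\{\!\{\dots\}\!\}$ for a multiset. The tuple $\mathbf v[j\to w]$ arises from $\mathbf v$ by putting $w$ in position $j$. Running times refer to a word RAM. Unless stated otherwise, the dimension $k\ge2$ and the number of rounds $h$ are constants.

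**The three algorithms** The color $C_0(\mathbf v)$ of $\mathbf v\in V(G)^k$ records the labels, equalities, and adjacencies of its entries. Then
$$C_{t+1}(\mathbf v)=\big(C_t(\mathbf v),M_1,\dots,M_k\big),$$
where $M_j$ is defined by
$$\begin{aligned}
\delta\text{-}k\text{-LWL}:&\quad \{\!\{\,C_t(\mathbf v[j\to w]) \mid w\in N(v_j)\,\}\!\},\\
\delta\text{-}k\text{-LWL}^+:&\quad \{\!\{\,(C_t(\mathbf v[j\to w]),\ \#_t^j(\mathbf v,w)) \mid w\in N(v_j)\,\}\!\},\\
\delta\text{-}k\text{-WL}:&\quad \{\!\{\,(C_t(\mathbf v[j\to w]),\ [w\in N(v_j)]) \mid w\in V(G)\,\}\!\}.
\end{aligned}$$
The counter is
$$\#_t^j(\mathbf v,w)=\big|\{w'\in V(G)\mid C_t(\mathbf v[j\to w'])=C_t(\mathbf v[j\to w])\}\big|.$$
Each graph is processed separately. Colors are nested objects built from labels and numbers, so they can be compared across graphs. In every round, each algorithm in this list refines the one above it.

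**Kernels** Let $\phi_t(G)$ be the histogram of $C_t$ on $V(G)^k$, and let $\phi(G)=(\phi_0(G),\dots,\phi_h(G))$. The kernel is $K(G,H)=\langle\phi(G),\phi(H)\rangle$, and the *distance* is $\|\phi(G)-\phi(H)\|_2$. We say that $h$ rounds *distinguish* $G$ and $H$ if the distance is nonzero. This is equivalent to $\phi_h(G)\neq\phi_h(H)$.

**SETH** The Strong Exponential Time Hypothesis states that for each $\eta>0$ there is a $w$ such that $w$-SAT on $N$ variables cannot be solved in time $O(2^{(1-\eta)N})$. For randomized algorithms, we use its randomized form.

## 3 A kernel trick for the $\delta$-$k$-LWL and the $\delta$-$k$-WL

In this section, the algorithm is either the $\delta$-$k$-LWL or the $\delta$-$k$-WL.

**Theorem 1.** *There is a constant $c=c(k,h)$ such that the following holds. Given labeled graphs with $n$ vertices in total and maximum degree $\Delta$, put $M=n(\Delta+1)^c$.*

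1. *The graphs can be grouped by equality of $\phi$ in deterministic time $O(M\log n)$.*
2. *For $0<\varepsilon<1$ and some $m=O(\varepsilon^{-2}\log^{2k}n)$, vectors $\psi(G)\in\mathbb R^m$ can be computed in time $O(Mm)$ that preserve all pairwise distances within a factor $1\pm\varepsilon$, with probability at least $1-1/n$.*
3. *For $k\le3$, a value $K(G,H)$ can be computed exactly in time $O(M\log n)$. In general, time $O(M^{\gamma_k})$ suffices, where $\gamma_k=(13/75+o(1))k$ as $k\to\infty$.*

**Colors factor into clusters: proof of Theorem 1** We extend both algorithms to *partial tuples* $\mathbf u\in V(G)^B$ with domain $B\subseteq[k]$. The recursion is unchanged, with $N(u_j)=\emptyset$ for $j\notin B$, and the initial color also records $B$. Write $\mathbf u_A$ for the restriction to $A$.

Put $\rho_t=2^t$ for the $\delta$-$k$-WL with $k\ge3$, and $\rho_t=t+1$ otherwise. Join two positions of $\mathbf u$ if their entries are at distance at most $\rho_t$. The connected components are the *$t$-clusters* of $\mathbf u$. We call $\mathbf u$ *$t$-connected* if it has exactly one.

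**Lemma 2.** *Two nonempty partial tuples, possibly from different graphs, have the same color $C_t$ if and only if they have the same $t$-clusters and their restrictions to each cluster have the same color $C_t$.*

Introduce a variable $x_c$ for each round-$t$ color $c$ of a $t$-connected partial tuple, and set
$$\mu(\mathbf u)=\prod_{A\ t\text{-cluster of }\mathbf u}x_{C_t(\mathbf u_A)},\qquad P_{G,t}=\sum_{\mathbf v\in V(G)^k}\mu(\mathbf v).$$
By Lemma 2, $P_{G,t}$ is a multilinear polynomial of degree at most $k$ whose coefficient vector is $\phi_t(G)$. It may have $n^k$ monomials, but it has a short formula.

**Lemma 3.** *For each $t\le h$, there are polynomials $Q_{G,B}$, for $\emptyset\ne B\subseteq[k]$, such that*
$$P_{G,t}=\sum_{\pi\text{ partition of }[k]}\ \prod_{B\in\pi}Q_{G,B}.\tag{1}$$
*In each monomial of $Q_{G,B}$, the domains of the variables partition $B$. Over all input graphs, these polynomials have $O(M)$ monomials and can be computed in time $O(M\log n)$. Moreover, $P_{G,t}=P_{H,t}$ if and only if $Q_{G,B}=Q_{H,B}$ for all $B$.*

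For $k=2$, formula (1) treats all pairs as far apart and then corrects the few close ones. Theorem 1 follows by comparing the polynomials $Q_{G,B}$, by evaluating (1) at random signs, and by taking inner products of the summands in (1). Appendix A gives the details.

The next result explains why the third part of Theorem 1 is weaker than the first two.

**Proposition 4.** *With $k$ as the parameter, computing $K$ exactly is $\#\mathrm W[1]$-hard, already for $h=0$ on disjoint unions of labeled paths. Counting the $4$-cycles of a graph reduces in linear time to the case $k=4$.*

## 4 No kernel trick for the $\delta$-$k$-LWL$^+$

From now on, $C_t$ denotes the coloring of the $\delta$-$k$-LWL$^+$. On trees, it can be computed by enumeration and sorting in time $O(n^k\log n)$.

**Theorem 5.** *Assume SETH, and let $k\ge2$ and $\varepsilon>0$. No algorithm decides in time $O(n^{k-\varepsilon})$ whether three rounds of the $\delta$-$k$-LWL$^+$ distinguish two $n$-vertex trees. This holds for trees with $O(\log n)$ vertex labels and maximum degree at most $2^{(\log n)^{2/3}}$.*

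*Without any assumption, the problem on labeled trees is $\mathrm W[1]$-hard with parameter $k$.*

Three kernel values determine the distance, and any multiplicative approximation detects whether it is zero.

**Corollary 6.** *Under SETH, the same time bound applies to computing the three-round $\delta$-$k$-LWL$^+$ kernel on these trees, and to approximating its distance within any factor.*

**Counters evaluate formulas: proof of Theorem 5** We reduce from the satisfiability of $F_1\wedge\dots\wedge F_L$. Here, $L\ge2$, each $F_i$ is a nonempty disjunction of *terms*, and a term is a set of literals, read as their conjunction. The $N$ variables are split into $k$ nonempty blocks of equal size.

Let $I_1=[L]$, let each of $I_2,\dots,I_k$ consist of two new indices, and put $I=I_1\cup\dots\cup I_k$. For $i\in I_j$ with $1<j<k$, let $F_i$ consist of the empty term, so that it is always true.

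The two trees will differ only in the parity of hidden vectors $\beta\in\{0,1\}^I$. A suitable $k$-tuple selects an assignment and one such vector. A counter reveals $\beta_i$ exactly when the assignment satisfies $F_i$, so the parity shows only if all formulas are satisfied.

We describe a pendant path by its labels, listed from the point of attachment outward.

*Probes.* Let $i\in I_j$ with $j<k$, let $b\in\{0,1\}$, and let $T$ be a set of literals. An *$(i,b)$-probe* with *hidden set* $T$ has a *center* labeled $\mathsf p_j$, with the following pendant paths:

- a path $\mathsf q,(i,b)$;
- a path $\mathsf m,\mathsf e,\mathsf r$, called the *antenna*;
- for each of the $2N$ literals $\ell$, a path $\mathsf r,\mathsf a,\ell$ if $\ell\in T$, and a path $\mathsf r,\mathsf a,\square$ otherwise.

*Items.* An item has a *role* $j\in[k]$, an assignment $\alpha_j$ to block $j$, and a *root* labeled $\mathsf r$. Other vertices with this label are not called roots. For each literal $\ell$ that is false under $\alpha_j$, the root has a pendant path $\mathsf a,\ell$. The remainder depends on the role.

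- For $j<k$, there is one item for each $\alpha_j$. For every $i\in I_j$, every term $T$ of $F_i$, and both values of $b$, its root is adjacent to the center of a new $(i,b)$-probe, called an *original*. The hidden set consists of all literals if $\alpha_j$ falsifies a literal of $T$, and is $T$ otherwise.
- For $j=k$, there is one item for each pair $(\alpha_k,\beta)$. The vector $\beta\in\{0,1\}^I$ has even weight in the tree $G$ and odd weight in the tree $H$. For $i\in I_k$, the root has a pendant path $\mathsf d,\mathsf q,(i,\beta_i)$. For every other $i$, the item contains an $(i,\beta_i)$-probe with empty hidden set, called a *replica*. The last vertex of its antenna is identified with the root.

*Assembly.* Take a path with one vertex for each pair $(j,\alpha_j)$. Join every root to the vertex of its pair by a path of length three. All vertices added for role $j$ in this step get the label $\mathsf o_j$.

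Finally, for each replica with index $i\in I_j$, give its center one more neighbor labeled $\mathsf r$. Attach leaves to this neighbor so that it has the same multiset of neighbor labels as a root of role $j$. This completes $G$ and $H$.

Let $S_i$ exchange the labels $(i,0)$ and $(i,1)$. It acts both on labeled graphs and on colors. Call a tuple $\mathbf v$ *aligned* if each $v_j$ is a root of role $j$. An aligned tuple specifies a full assignment $\alpha$ and a vector $\beta$.

**Lemma 7.** *Let $\mathbf v$ be an aligned tuple of $G$ or $H$. Let $i\in I_j$ with $j<k$, let $T$ be a term of $F_i$, and let $x_0,x_1\in N(v_j)$ be the centers of the corresponding $(i,0)$- and $(i,1)$-probes. Then $S_i$ exchanges $C_2(\mathbf v[j\to x_0])$ and $C_2(\mathbf v[j\to x_1])$, and*
$$\#_2^j(\mathbf v,x_0)-\#_2^j(\mathbf v,x_1)=\begin{cases}2\beta_i-1&\text{if $\alpha$ satisfies $T$,}\\0&\text{otherwise.}\end{cases}$$

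A symmetry argument handles all remaining tuples at once and gives the following.

**Lemma 8.** *Three rounds distinguish $G$ and $H$ if and only if $F_1\wedge\dots\wedge F_L$ is satisfiable.*

Theorem 5 follows by writing a sparse CNF formula as a conjunction of $O(\sqrt N)$ disjunctions with $2^{O(\sqrt N)}$ terms each. All proofs are in Appendix B.

## 5 Practicality and remaining barriers

The experiments in [12] use $k\in\{2,3\}$ and $h\le5$. In this range, Theorem 1 computes the $\delta$-$k$-LWL and $\delta$-$k$-WL kernels exactly in time $O(n\log n)$ on graphs of bounded degree, with arbitrary labels. The exponent $c$ is $O(k\rho_h)$. Hence, the gain concerns graphs that are much larger than their balls of radius $\rho_h$. We have not implemented the algorithms.

**Obstacles** Theorem 5 is conditional, uses vertex labels, and is proved for exactly three rounds. It concerns the $\delta$-$k$-LWL$^+$ as defined in [12], with a counter in every round. The experiments there use the counter in the last round only. Our reduction needs two successive counters and does not cover that variant.

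**Possible solutions** On graphs of small degree, one can replace the $\delta$-$k$-LWL$^+$ by the $\delta$-$k$-WL. This changes the kernel, but it loses no distinguishing power in any round, and Theorem 1 then applies.

## 6 Conclusion

On graphs of small degree, both the weakest and the strongest of the three algorithms can be used without enumerating tuples. Under SETH, the algorithm between them needs essentially $n^k$ time, even on trees. It remains open whether the first two parts of Theorem 1 extend to planar graphs of unbounded degree.

## References

[1] N. Alon, Y. Matias, M. Szegedy. The space complexity of approximating the frequency moments. *JCSS*, 1999.

[2] J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.

[3] R. Curticapean, M. Liu, D. Neuen, T. Seppelt. Lower bounds for the Weisfeiler–Leman algorithm via implicit parity systems. arXiv:2612.37711, 2026.

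[4] J. Flum, M. Grohe. The parameterized complexity of counting problems. *SIAM J. Comput.*, 2004.

[5] M. Grohe, N. Schweikardt. First-order query evaluation with cardinality conditions. *PODS*, 2018.

[6] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.

[7] P. Kar, H. Karnick. Random feature maps for dot product kernels. *AISTATS*, 2012.

[8] N. M. Kriege, M. Neumann, C. Morris, K. Kersting, P. Mutzel. A unifying view of explicit and implicit feature maps of graph kernels. *Data Min. Knowl. Discov.*, 2019.

[9] D. Kuske, N. Schweikardt. First-order logic with counting. *LICS*, 2017.

[10] C. Morris, K. Kersting, P. Mutzel. Glocalized Weisfeiler-Lehman graph kernels: Global-local feature maps of graphs. *ICDM*, 2017.

[11] C. Morris, G. Rattan, S. Kiefer, S. Ravanbakhsh. SpeqNets: Sparsity-aware permutation-equivariant graph networks. *ICML*, 2022.

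[12] C. Morris, G. Rattan, P. Mutzel. Weisfeiler and Leman go sparse: Towards scalable higher-order graph embeddings. *NeurIPS*, 2020.

[13] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[14] OpenAI. Parity lifts and bounded-treewidth witnesses for Weisfeiler–Leman equivalence. Preprint, github.com/openai/math, 2026.

[15] V. Patel, G. Regts. Deterministic polynomial-time approximation algorithms for partition functions and graph polynomials. *SIAM J. Comput.*, 2017.

[16] M. Pătraşcu, R. Williams. On the possibility of faster SAT algorithms. *SODA*, 2010.

[17] A. D. Scott, G. B. Sorkin. Linear-programming design and analysis of fast algorithms for Max 2-CSP. *Discrete Optimization*, 2007.

# Appendix

## A Proofs for Section 3

### A.1 Proof of Lemma 2

We prove three claims by induction on $t$. "Determines" always refers to a function that does not depend on the graph. All three claims are immediate for $t=0$.

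*(i) $C_t(\mathbf u)$ determines $C_t(\mathbf u_A)$.*

The partial tuple $\mathbf u_A[j\to w]$ is a restriction of $\mathbf u[j\to w]$. Adjacency of $w$ to the entry in position $j$ is unchanged if $j\in A$, and is false otherwise. So each multiset of $\mathbf u_A$ can be computed from that of $\mathbf u$.

*(ii) $C_t(\mathbf u)$ determines whether $\operatorname{dist}(u_i,u_j)\le\rho_t$.*

The distance is at most $t+2$ if and only if $u_i$ or one of its neighbors is within distance $t+1$ of $u_j$. For the $\delta$-$k$-WL with $k\ge3$, the distance is at most $2^{t+1}$ if and only if some $w$ is within distance $2^t$ of both entries. This can be read from the multiset of a third position.

*(iii) If the domain of $\mathbf u$ is $A\,\dot\cup\,B$, and the two parts are at distance greater than $\rho_t$, then $C_t(\mathbf u_A)$ and $C_t(\mathbf u_B)$ determine $C_t(\mathbf u)$.*

Consider round $t+1$. We may assume that $A$ and $B$ are nonempty. By induction, $C_t(\mathbf u)$ is determined. Fix $j$, where $j\notin B$ by symmetry. Call $w$ *$B$-close* if it is within distance $\rho_t$ of an entry of $\mathbf u_B$.

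If $w$ is not $B$-close, then $C_t(\mathbf u[j\to w])$ is determined by $C_t(\mathbf u_A[j\to w])$ and $C_t(\mathbf u_B)$. No neighbor of $u_j$ is $B$-close, since $\rho_{t+1}\ge\rho_t+1$. This settles the local algorithm.

For the global algorithm, a $B$-close vertex $w$ is at distance greater than $\rho_t$ from $\mathbf u_{A\setminus\{j\}}$. For $k\geq3$, this follows from $\rho_{t+1}=2\rho_t$, and for $k=2$ the set $A\setminus\{j\}$ is empty. By induction and (i), the colors $C_t(\mathbf u_{A\setminus\{j\}})$ and $C_t(\mathbf u_B[j\to w])$ therefore determine both $C_t(\mathbf u[j\to w])$ and $C_t(\mathbf u_A[j\to w])$.

By (ii), the $B$-close vertices can be recognized in the $j$th multiset of $\mathbf u_B$. So we know their contributions to the $j$th multisets of both $\mathbf u$ and $\mathbf u_A$. Remove the latter contribution from the multiset of $\mathbf u_A$. What remains determines the contribution of all other vertices to the multiset of $\mathbf u$. This proves (iii).

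Claims (i) and (ii) give one direction of the lemma. Repeated use of (iii) gives the other. ∎

### A.2 Proof of Lemma 3

**Naming the colors** Every ball of radius $\rho_h$ has at most $b=(\Delta+1)^{\rho_h}$ vertices. Thus, for $t\le h$, there are $O(nb^{k-1})$ $t$-connected partial tuples, and they can be listed by growing them one entry at a time.

We assign integer names to their colors round by round, jointly for all input graphs. By Lemma 2, the color of any other nonempty partial tuple is named by the list of names of its clusters.

For the local algorithm, $C_{t+1}(\mathbf u)$ is described by $O(\Delta+1)$ earlier names. For the global algorithm, call $w$ *near* for position $j$ if it is adjacent to $u_j$ or within distance $\rho_t$ of an entry in another position. We use a signature consisting of $C_t(\mathbf u)$ and, for every $j$,

- the part of $M_j$ contributed by the $O(b)$ near vertices, and
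- a name for $U_j=\{\!\{C_t(\emptyset[j\to w])\mid w\in V(G)\}\!\}$, computed once per graph.

By (i) and (ii), the color determines the signature. Conversely, removing the near vertices from $U_j$ gives the colors $C_t(\emptyset[j\to w])$ of the other vertices. By (iii), these and $C_t(\mathbf u)$ determine the rest of $M_j$. Sorting the signatures therefore yields the names in time $O(M\log n)$, for a suitable $c=O(k\rho_h)$.

**The formula** Fix $t$. Define $q(\mathbf u)$, by recursion on the nonempty domain $B$ of $\mathbf u$, through
$$\mu(\mathbf u)=\sum_{\pi\text{ partition of }B}\ \prod_{A\in\pi}q(\mathbf u_A).\tag{2}$$
Each $q(\mathbf u)$ has $O(1)$ monomials, and in each of them the domains of the variables partition $B$.

We claim that $q(\mathbf u)=0$ unless $\mathbf u$ is $t$-connected. Suppose that $B=B_1\,\dot\cup\,B_2$ has nonempty parts at distance greater than $\rho_t$. Then $\mu(\mathbf u)=\mu(\mathbf u_{B_1})\mu(\mathbf u_{B_2})$, which is the part of the sum in (2) over partitions refining $\{B_1,B_2\}$. Every other partition, apart from $\{B\}$, has a proper block meeting both parts, and contributes zero by induction. Hence $q(\mathbf u)=0$.

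Put $Q_{G,B}=\sum_{\mathbf u\in V(G)^B}q(\mathbf u)$. Only connected tuples contribute, which gives the size and time bounds. Summing (2) gives
$$\sum_{\mathbf u\in V(G)^B}\mu(\mathbf u)=\sum_{\pi\text{ partition of }B}\ \prod_{A\in\pi}Q_{G,A}.\tag{3}$$
The case $B=[k]$ is (1), so equal polynomials $Q$ give equal polynomials $P$.

Conversely, let $P_{G,t}=P_{H,t}$. Then the graphs have the same order, and by (i) the left-hand sides of (3) agree for all $B$. Induction on $|B|$ gives $Q_{G,B}=Q_{H,B}$. ∎

### A.3 Proof of Theorem 1

**Part 1** Sort the graphs by their polynomials $Q_{G,B}$ for round $h$, and apply Lemma 3.

**Part 2** Let $P_G=\sum_{t\le h}P_{G,t}$, with separate variables for each round. Draw independent uniform sign vectors $\xi_1,\dots,\xi_m$, and put
$$\psi(G)=m^{-1/2}\big(P_G(\xi_1),\dots,P_G(\xi_m)\big).$$
By (1), this takes time $O(Mm)$.

Fix $G$ and $H$, and let $D=\|\phi(G)-\phi(H)\|_2^2$. Distinct multilinear monomials are orthonormal, so $\mathbb E[(P_G-P_H)(\xi_1)^2]=D$.

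We use the hypercontractive inequality [13, Theorem 9.21]: a polynomial $f$ of degree at most $d$ in uniform signs satisfies $\|f\|_p\le(p-1)^{d/2}\|f\|_2$ for $p\ge2$.

Let $Y=\|\psi(G)-\psi(H)\|_2^2-D$. The case $p=4$ and independence give $\|Y\|_2\le3^kD/\sqrt m$. Since $Y$ has degree at most $2k$, we obtain $\|Y\|_p\le(3p)^kD/\sqrt m$.

Take $p=3\ln n$ and $m=\lceil e^2\varepsilon^{-2}(3p)^{2k}\rceil$. Markov's inequality gives $\Pr[|Y|>\varepsilon D]\le n^{-3}$. A union bound over at most $n^2$ pairs completes this part.

**Part 3** By (1), it suffices to compute the inner product of the coefficient vectors of $\prod_{B\in\pi}Q_{G,B}$ and $\prod_{B\in\sigma}Q_{H,B}$, for all partitions $\pi$ and $\sigma$.

This is a weighted count of the ways to choose one monomial from each factor so that the two products coincide. They coincide if and only if, for every $i\in[k]$, the two blocks containing $i$ cover it by the same variable. We therefore have a weighted constraint problem with domains of size $O(M)$. Its constraint graph is bipartite and has at most $k$ edges.

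For $k\le3$, this graph is a forest. To eliminate a leaf, group its monomials by their variables at the shared positions, add the weights within each group, and multiply the sums into the neighbor's weights. This takes time $O(M\log n)$.

In general, a graph with $k$ edges has treewidth at most $(13/75+o(1))k$ [17]. Dynamic programming over a tree decomposition gives the stated bound. ∎

### A.4 Proof of Proposition 4

Let $\pi$ and $\sigma$ be partitions of $[k]$ such that a block of $\pi$ and a block of $\sigma$ share at most one element. Given a relation on each block, we count the vectors $y=(y_1,\dots,y_k)$ that satisfy all relations.

For each block $B\in\pi$ and each row $y_B$ of its relation, add to $G$ a path with the labels $(i,y_i)$, for $i\in B$ in increasing order. Build $H$ from $\sigma$ in the same way. Call $i$ the *kind* of such a vertex. A *link* is a pair of consecutive elements of a block. No link belongs to both partitions.

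A *match* chooses one vertex of each kind in $G$ and one in $H$, with equal labels. It *realizes* a link if the two vertices of these kinds are adjacent in the corresponding graph. Solutions $y$ correspond bijectively to matches realizing all links.

Keep only the edges that belong to a set $\Lambda$ of links. The number of pairs of tuples that have equal initial colors and use all kinds is now $k!$ times the number of matches realizing no link of $\Lambda$. Inclusion-exclusion over deleted kinds extracts this number from $2^k$ kernel values. Inclusion-exclusion over $\Lambda$ then counts the solutions.

To count $s$-cliques, which is $\#\mathrm W[1]$-hard [4], use the positions $(i,j)$ with $i\ne j$ in $[s]$. The blocks of $\pi$ collect the positions with the same $i$ and require equal values. The blocks $\{(i,j),(j,i)\}$ of $\sigma$ require an edge.

For $k=4$, take $\pi=\{\{1,2\},\{3,4\}\}$ and $\sigma=\{\{2,3\},\{1,4\}\}$, with the edge relation on every block. This counts closed walks of length four. Together with the degrees, it gives the number of $4$-cycles. ∎

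## B Proofs for Section 4

### B.1 Two rounds on scattered tuples

Let $\tau_0(x)$ be the label of $x$, and let $\tau_{t+1}(x)=(\tau_t(x),\{\!\{\tau_t(y)\mid y\in N(x)\}\!\})$. We call $\tau_1(x)$ the *type* of $x$.

The color $C_t(\mathbf u)$ refines the $\delta$-$k$-LWL color. So it determines every $\tau_t(u_j)$, as well as which entries are within distance $t+1$ of each other. It mentions only labels that occur within distance $t$ of an entry.

Let $\nu(\theta)$ be the number of vertices of type $\theta$, and let $\nu_x(\theta)$ count those within distance two of $x$. Put
$$s_j(\mathbf u,\theta)=\sum_{j'\ne j}\nu_{u_{j'}}(\theta).$$
A tuple is *scattered* if its entries have pairwise distance at least five.

**Lemma 9.** *Let $\mathbf u$ and $\mathbf u'$ be scattered tuples in vertex-labeled graphs with the same numbers $\nu(\theta)$. Then $C_2(\mathbf u)=C_2(\mathbf u')$ if and only if, for every $j$, we have $\tau_2(u_j)=\tau_2(u_j')$ and $s_j(\mathbf u,\theta)=s_j(\mathbf u',\theta)$ for all types $\theta$ of neighbors of $u_j$.*

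*Proof.* First consider a tuple $\mathbf w$ with pairwise distances at least three, and let $x\in N(w_j)$. The counter $\#_0^j(\mathbf w,x)$ counts the vertices with the label of $x$ outside the closed neighborhoods of the other entries. These neighborhoods are disjoint, so the counter is determined by that label and the types of the entries. Hence, two such tuples have the same color $C_1$ if and only if their entries have the same types.

Now let $\mathbf u$ be scattered, and let $x\in N(u_j)$ have type $\theta$. By the previous paragraph, $C_1(\mathbf u[j\to x'])=C_1(\mathbf u[j\to x])$ holds exactly when $x'$ has type $\theta$ and is at distance at least three from the other entries. The balls of radius two around these entries are disjoint, so
$$\#_1^j(\mathbf u,x)=\nu(\theta)-s_j(\mathbf u,\theta).$$
Thus $C_2(\mathbf u)$ and the listed data determine each other. ∎

### B.2 Proof of Lemma 7

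Fix $b$. We determine the vertices $x$ with $C_2(\mathbf v[j\to x])=C_2(\mathbf v[j\to x_b])$.

All centers of $(i,b)$-probes have the same value of $\tau_2$. For replicas, this is ensured by the last step of the assembly. No other vertex has this value, since every other vertex labeled $\mathsf p_j$ is a leaf or the center of a probe with a different pair $(i,b)$. So $x$ must be the center of an $(i,b)$-probe.

If $\beta_i=b$, one such center lies in the item of $v_k$. It is at distance three from $v_k$, which $C_2$ detects, so it is excluded. For every other center $x$, the tuple $\mathbf v[j\to x]$ is scattered, because distinct roots are at distance at least six.

By Lemma 9, two of the remaining centers give the same color if and only if they agree on $\nu_x(\theta)$ for all types $\theta$ of neighbors of the roots $v_{j'}$ with $j'\ne j$. These neighbors are of three sorts.

- **Labels $\mathsf o_{j'}$, $\mathsf p_{j'}$, and $\mathsf d$.** None of these occurs within distance two of $x$.
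- **Label $\mathsf e$.** Such a neighbor is adjacent to the labels $\mathsf m$ and $\mathsf r$. Exactly one vertex of this type is within distance two of $x$, on its antenna.
- **Label $\mathsf a$.** Such a neighbor is adjacent to the labels $\mathsf r$ and $\ell$. Here, $\ell$ ranges over the set $Z$ of literals outside block $j$ that are false under $\alpha$. The count is one if $\ell$ is in the hidden set of $x$, and zero otherwise. Indeed, the other vertices labeled $\mathsf a$ within distance two of $x$ are leaves or carry literals of block $j$.

Consequently, two remaining centers give the same color if and only if their hidden sets have the same intersection with $Z$. This intersection is empty for replicas. Since $Z\ne\emptyset$, it is empty for $x_b$ if and only if $\alpha$ satisfies $T$.

Originals come in pairs that have equal hidden sets and opposite bits. So they contribute the same number $A$ to both counters. Let $R$ be the number of items of role $k$. Exactly half of them contain an $(i,b)$-replica, and therefore
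$$\#_2^j(\mathbf v,x_b)=A+[\alpha\text{ satisfies }T]\cdot\big(R/2-[\beta_i=b]\big).$$
This proves the formula for the difference.

It remains to compare the two colors. The color $S_iC_2(\mathbf v[j\to x_0])$ is the color of the same tuple after applying $S_i$ to the tree. This relabeling has three properties:

- It preserves all numbers $\nu(\theta)$, because there are equally many $(i,0)$-probes and $(i,1)$-probes.
- It changes no label within distance three of a root $v_{j'}$ with $j'\ne j$.
- It turns $x_0$ into the center of an $(i,1)$-probe with the hidden set of $x_1$.

By the three cases above and Lemma 9, the resulting color is $C_2(\mathbf v[j\to x_1])$. ∎

### B.3 Proof of Lemma 8

Say that a vertex *sees* the index $i$ if a label $(i,0)$ or $(i,1)$ occurs within distance three of it. A root of role $j$ sees exactly the indices in $I_j$.

Every other vertex sees at most one index. Indeed, the path between two vertices with such labels passes through a root that is at distance at least three from both. Only that root can be within distance three of both.

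**Unsatisfiable formulas** For every $i\in I$, we have $S_iG\cong H$. The isomorphism exchanges the paired originals with index $i$, if there are any, and maps the item $(\alpha_k,\beta)$ to the item in which $\beta_i$ is flipped. Renaming labels does not change any counter. Hence, for every color $c$,
$$\phi_3(H)_c=\phi_3(G)_{S_ic}.\tag{4}$$
We show that every color $C_3(\mathbf v)$ occurring in $G$ is fixed by some $S_i$. By (4), it then occurs equally often in $H$. Both trees have the same number of tuples, so $\phi_3(G)=\phi_3(H)$ follows.

Suppose first that $g\ge1$ roles have no root among the entries of $\mathbf v$. Then at most $g$ entries are not roots, and together they see at most $g$ indices. The missing roles own at least $2g$ indices. So some index $i$ is seen by no entry. The color $C_3(\mathbf v)$ mentions neither $(i,0)$ nor $(i,1)$, and is fixed by $S_i$.

Otherwise, $\mathbf v$ is aligned up to a permutation of positions, which we may ignore. Its assignment $\alpha$ falsifies some $F_i$ with $i\in I_1$. In $C_3(\mathbf v)$, the labels $(i,0)$ and $(i,1)$ occur only in the elements of $M_1$ that come from probes with index $i$. These elements form pairs, one for each term of $F_i$. By Lemma 7, the two counters in each pair are equal, and $S_i$ exchanges the two colors. So $S_i$ fixes $C_3(\mathbf v)$.

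**Satisfiable formulas** Let $\mathbf v$ be an aligned tuple of $G$ with a satisfying assignment and with vector $\beta$. Suppose that a tuple $\mathbf v'$ of $H$ has the same color. Each $v_j'$ then sees the indices in $I_j$, of which there are at least two. So $\mathbf v'$ is aligned. Let $\beta'$ be its vector.

For $i\in I_k$, the equality $\tau_3(v_k)=\tau_3(v_k')$ gives $\beta_i=\beta_i'$.

For $i\in I_j$ with $j<k$, add the counters of the elements of $M_j$ that mention $(i,0)$, and subtract the counters of those that mention $(i,1)$. The result depends only on the color. By Lemma 7, it equals $z(2\beta_i-1)$ for $\mathbf v$ and $z'(2\beta_i'-1)$ for $\mathbf v'$. Here, $z\geq1$ and $z'\ge0$ are the numbers of satisfied terms of $F_i$. Thus $\beta_i=\beta_i'$ again.

We conclude that $\beta=\beta'$, although their weights have different parities. So $C_3(\mathbf v)$ does not occur in $H$. ∎

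### B.4 Proof of Theorem 5

Let $W$ be the total number of terms. The trees have $n$ vertices, where
$$2^{N/k}\le n\le2^{N/k+|I|}\operatorname{poly}(N,W),\qquad |I|=L+2k-2,$$
and they can be built within the same upper bound. Their maximum degree is $O(2^{|I|}+N+W)$, and they use $O(N+|I|)$ labels.

**The SETH bound** Suppose that there is an algorithm with running time $O(n^{k-\varepsilon})$, where we may assume $\varepsilon<1$. Fix a clause width $w$, and put $\eta=\varepsilon/(3k)$.

By the sparsification lemma [6], a $w$-CNF formula on $N$ variables can be converted, in time $2^{\eta N}\operatorname{poly}(N)$, into an equivalent disjunction of at most $2^{\eta N}$ $w$-CNF formulas with $O(N)$ clauses each. Adding dummy variables, we may assume that $k$ divides $N$.

Split each of these formulas into $L=O(\sqrt N)$ groups of at most $\sqrt N$ clauses. Multiplying out turns each group into a disjunction of at most $w^{\sqrt N}$ terms. The resulting trees have $n=2^{N/k+O(\sqrt N)}$ vertices, $O(\log n)$ labels, and maximum degree $2^{O(\sqrt N)}$. For large $N$, this degree is at most $2^{(\log n)^{2/3}}$.

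By Lemma 8, satisfiability can now be decided in time
$$2^{\eta N}\cdot2^{(1-\varepsilon/k)N+O(\sqrt N)}=O\big(2^{(1-\varepsilon/(2k))N}\big).$$
The saving does not depend on $w$, contradicting SETH. For a randomized algorithm, repeat each call $O(N)$ times and take the majority.

**Parameterized hardness** Let $X$ be a graph with at least one edge, and let $k\ge3$. Let each block encode a vertex of $X$ in binary. For each pair of blocks, take the disjunction that lists all ordered pairs of adjacent vertices.

The conjunction of these $\binom k2$ formulas is satisfiable if and only if $X$ has a $k$-clique. The trees can be built in time $2^{O(k^2)}|V(X)|^{O(1)}$, so Lemma 8 gives a parameterized reduction from Clique. ∎
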